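# A Separation Theorem for Sampling and Scheduling of Independent Sources in Multiaccess Status Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time status update can be designed in a unified way, with a scheduler that sees every status, or separately, with local samplers feeding a content-blind scheduler. This paper determines the worst-case loss of separation for $N$ independent sources on a reliable shared channel. When tracking errors lie in $[0,1]$, a separate scheme matches the node-averaged expected error of any unified policy to within $65/\sqrt N$ at every time. Its samplers use the source laws, receive no feedback, and together stay within the channel capacity. Its scheduler is the same for all sources. No Markov, stationarity or mixing assumption is needed. On a single channel, the order $N^{-1/2}$ cannot be improved by separate schemes that sample within capacity, and dependent sources can force a constant loss on them. The main tool is a queueing bound: independent sample streams of arbitrary burstiness can be served at full load with $O(\sqrt N)$ nodes waiting on average. For unbounded errors, a second scheduler gives every sample a mean delay of $O(\sqrt N\log^{3/2}N)$, which yields node-by-node guarantees.

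## I. Introduction

In remote monitoring, age of information (AoI) [2] lets a network be designed without looking at the data it carries. The application, however, cares about tracking accuracy. Whether accuracy requires the network itself to be aware of content is therefore a basic architectural question.

Jiang, Zhou, Niu and Cheng [1] posed this question for multiaccess networks. They contrasted the *separate* approach, in which each source is sampled on its own and the packets are scheduled by timing alone, with a *unified* approach. They noted that the performance difference was unknown. In simulations with two-state and random-walk sources, their unified schemes beat AoI-based scheduling. They also remarked that state-inhomogeneous sources are beyond their index method.

Related results address particular objectives or source classes. Sampling and scheduling separate when the objective is AoI itself [3]. AoI scheduling is nearly optimal among signal-oblivious policies for the correlated sources of [4]. Signal-aware schemes have been developed for Wiener, random-walk and Gauss–Markov sources [5]–[7]. Restless bandit theory gives asymptotically optimal policies for Markov arms [8]–[10], including gaps of order $N^{-1/2}$. Those results serve a fixed fraction of the arms. They need an attractor or synchronization condition, or have constants that grow with the horizon. In information theory, source–channel separation holds for independent sources in general networks [11] and can fail for dependent ones [12], but that theory permits unbounded delay.

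This paper makes the following contributions, all for a reliable channel.

1) For arbitrary independent sources and errors in $[0,1]$, the worst-case price of separation on a single channel is shown to be $\Theta(N^{-1/2})$. Here a separate scheme must sample within the channel capacity. As a consequence, one linear program gives a scheme within $65/\sqrt N$ of the optimum for independent finite Markov sources with any transition structure.

2) Regarding methodology, we bound a queue at load one whose input streams are independent but otherwise arbitrary. Such a queue can be overloaded forever with probability close to one half. Our schedulers exploit the fact that a new sample replaces an old one, and turn burstiness into spare capacity. One keeps the mean backlog at $O(\sqrt N)$. The other bounds the mean delay of each sample, which covers unbounded metric errors and the squared error of martingale sources.

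## II. System Model and Preliminaries

A destination tracks $N\ge2$ sources in slots $t=1,2,\dots$. Source $n$ is a random process $(s_n(t))_{t\ge0}$ with a known law. The sources are independent of each other, except in Proposition 1. Statuses and packet payloads take values in standard Borel spaces.

Up to $M$ packets are delivered in each slot, without transmission errors. As in [1], $M=1$ unless stated otherwise. The destination holds a value $\hat s_n(t)$, where $\hat s_n(1)$ is a fixed function of $s_n(0)$. A packet of node $n$ with payload $v$, delivered in slot $t$, sets $\hat s_n(t+1)=v$. Otherwise the held value is unchanged.

### A. General Status Tracking Error Metric and Unified Policies

The $T$-horizon tracking error is

$$
\overline\Delta=\frac1T\sum_{t=1}^T\Delta(t),\qquad
\Delta(t)=\frac1N\sum_{n=1}^N\mathbb E\,\delta_{n,t}\big(s_n(t),\hat s_n(t)\big).
$$

The error functions $\delta_{n,t}\ge0$ are measurable and include any weights. Since a payload may contain a time stamp, destinations that extrapolate from a node's last packet are covered.

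A *unified policy* observes all sources up to the current slot. Using this history and its own randomness, it chooses at most $M$ nodes and their payloads. Let $\overline\Delta_{\mathsf{uni}}$ be the infimum of $\overline\Delta$ over these policies. They include the genie-aided benchmark of [1].

### B. Separate Schemes

The *sampler* of node $n$ observes only its own source, causally, and has private randomness. In slot $t$ it decides whether to generate a sample, written $A_n(t)\in\{0,1\}$, and chooses its payload. It receives no feedback.

A *content-blind scheduler* observes only the past and current indicators $A_n(t)$, and may randomize. It selects at most $M$ nodes per slot, and each selected node delivers its newest sample.

A *separate scheme* consists of a content-blind scheduler and samplers whose total rate is within capacity:

$$
\sum_{t=1}^T\sum_{n=1}^N\mathbb E A_n(t)\le MT. \tag{1}
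$$

Without (1), the indicators would be a free control channel of one bit per node per slot, over which statuses could be described to the scheduler. Let $\overline\Delta_{\mathsf{sep}}$ be the infimum of $\overline\Delta$ over separate schemes. Every separate scheme is a unified policy, so $\overline\Delta_{\mathsf{uni}}\le\overline\Delta_{\mathsf{sep}}$.

## III. Status Tracking Error Analysis for a Network of Markov Jump Sources

We begin with an example in which separation has a real cost. The status of each node is a pair $(V,w)$. In every slot, with probability $4/N$, the pair is replaced by a fresh one. In a fresh pair, $V$ is uniform on $[0,1]$. The weight $w$ equals $1$ with probability $1/8$ and equals $1/2$ otherwise. The sources start in stationarity, the initial estimates are constants, and the error is $w\,\mathbf 1\{\hat s\ne s\}$.

> **Theorem 1 (Unavoidable Loss of Separation).** For these independent, identical, stationary Markov sources, all sufficiently large $N$, and all $T\ge T_0(N)$,
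> $$\overline\Delta_{\mathsf{sep}}-\overline\Delta_{\mathsf{uni}}\ge\frac1{250\sqrt N}.$$

*Proof.* A unified policy fills nearly every slot with a useful update. Independent samplers cannot do so, because their total output fluctuates. The details are in Appendix A. ∎

With dependence, the loss need not vanish.

**Proposition 1.** For even $N$, there are sources that are conditionally independent given one bit, with errors in $[0,1]$, such that
$$\liminf_{T\to\infty}\big(\overline\Delta_{\mathsf{sep}}-\overline\Delta_{\mathsf{uni}}\big)\ge\frac1{64}-O(1/N).$$

*Proof.* See Appendix A. ∎

We now show that no family of independent sources is worse, in order, than the example of Theorem 1.

## IV. Content-Blind Status Update for Arbitrary Independent Sources

Two questions must be answered.

1) How can a local sampler reproduce decisions that a unified policy bases on all sources?

2) How can the resulting samples be served when they load the channel fully and may be arbitrarily bursty?

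### A. Design of the Samplers

The *ideal estimate* $x_n(t)$ is the payload of the newest sample of node $n$ generated before slot $t$. If there is no such sample, it is $\hat s_n(1)$. We use samplers that satisfy

$$
\sum_{n=1}^N\mathbb E A_n(t)\le M\qquad\text{for every }t. \tag{2}
$$

Let $\overline\Delta_{\mathsf{rel}}$ be the infimum, over such samplers, of the tracking error with $x_n$ in place of $\hat s_n$. Once the rates $\mathbb E A_n(t)$ have been allocated, this relaxed problem consists of $N$ single-source sampling problems.

**Lemma 1.** For every unified policy $\pi$, there are samplers satisfying (2) such that, for each $n$, the pair of processes $(s_n,x_n)$ has the law of $(s_n,\hat s_n)$ under $\pi$.

*Proof.* Node $n$ privately draws independent copies of the other sources and of the random seed of $\pi$. It runs $\pi$ on these copies together with its own true source. Whenever the simulated policy selects $n$, the node generates a sample with the prescribed payload.

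By independence, the simulation has the law of a true run of $\pi$. In particular, $\mathbb E A_n(t)$ is the probability that $\pi$ selects $n$ in slot $t$. These probabilities sum to at most $M$. ∎

Private simulation of the other users is familiar from network separation theorems [11]. Letting each arm follow a virtual trajectory is the idea of [10]. The difficulty here lies in the second question.

### B. Design of the Scheduler

A node is *pending* if its newest sample has not been delivered. Let $B(t)$ be the number of pending nodes at the end of slot $t$.

Condition (2) does not prevent overload. For example, let each node be permanently active with probability $1/2$, and let active nodes sample at rate $2/N$. The realized load then exceeds one forever with probability close to $1/2$.

The following rule concentrates the waiting on a few randomly chosen nodes, preferably those that sample often. Their samples replace one another and thereby free slots. Randomly penalizing frequent senders is reminiscent of random early detection [13].

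> **Running-Minimum Scheduling (RMS)**
>
> Divide time into frames of $L=13N$ slots.
>
> **Start of a frame:** Mark every pending node as *overdue*. Set the priority $P_n=1$ for all $n$.
>
> **New sample at node $n$:** Draw a fresh uniform $U\in[0,1]$ and set $P_n\leftarrow\min\{P_n,U\}$.
>
> **Transmission:** If an overdue node exists, serve one and remove its mark. Otherwise serve a pending node with the largest $P_n$.

For $M>1$, split each slot into $M$ virtual slots. Place each sample in a uniformly random virtual slot of its slot, and run RMS on the virtual slots.

> **Theorem 2 (Universal Backlog Bound).** Let $A_1,\dots,A_N$ be independent $\{0,1\}$-valued processes satisfying (2), with arbitrary dependence over time. Under RMS, for every $M$ and $t$,
> $$\mathbb E B(t)\le65\sqrt N.$$

*Proof.* The $j$-th sample of a node in a frame can be correlated with the queue only through the node's $j-1$ earlier samples. The running minimum discounts that sample exponentially in $j$, which outweighs the correlation. Appendix B gives the full argument. ∎

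### C. Near-Optimality of the Separate Approach

> **Theorem 3 (Separation Theorem).** Let the sources be independent and let $0\le\delta_{n,t}\le1$. For every $M$ and $T$,
> $$\overline\Delta_{\mathsf{rel}}\le\overline\Delta_{\mathsf{uni}}\le\overline\Delta_{\mathsf{sep}}\le\overline\Delta_{\mathsf{rel}}+\frac{65}{\sqrt N}.$$
> Moreover, for every unified policy $\pi$, there is one separate scheme with $\Delta(t)\le\Delta_\pi(t)+65/\sqrt N$ for all $t$. For $M=1$, the supremum of $\overline\Delta_{\mathsf{sep}}-\overline\Delta_{\mathsf{uni}}$ over sources, error functions and horizons is $\Theta(N^{-1/2})$.

*Proof.* Lemma 1 gives the first inequality. Now take any samplers satisfying (2) and use RMS. The processes $A_n$ are independent, because each depends only on its own source and private randomness.

Unless node $n$ is pending at the end of slot $t-1$, we have $\hat s_n(t)=x_n(t)$. Hence $\Delta(t)$ exceeds the error of the ideal estimates by at most $\mathbb E B(t-1)/N\le65/\sqrt N$. Optimizing over samplers gives the last inequality. Using the samplers of Lemma 1 gives the claim about $\pi$. Theorem 1 supplies the matching lower bound. ∎

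**Corollary 1 (State-Inhomogeneous Markov Sources).** Suppose the sources are independent finite Markov chains, the payload sets are finite, and $0\le\delta_{n,t}\le1$. A separate scheme within $65/\sqrt N$ of $\overline\Delta_{\mathsf{uni}}$ is obtained from a linear program of size polynomial in $N$, $T$ and the alphabet sizes.

*Proof.* The variables are the probabilities that node $n$, in slot $t$, has a given status and ideal estimate and takes a given action. The transition equations, condition (2) and the ideal error are linear in these variables.

Every family of samplers satisfying (2) gives a feasible point. Conversely, the conditional action probabilities of a feasible point define samplers that realize it. The optimal value is therefore $\overline\Delta_{\mathsf{rel}}$. Apply RMS to the optimal samplers. ∎

*Remark 1.* No indexability or recurrence property is used. Each node can compute its RMS priority locally, so ideal priority contention implements the scheme without a central scheduler. The constant $65$ is not optimized, and the bound is informative only for $N>4225$.

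*Remark 2.* Theorem 3 is consistent with the gains reported in [1]. The separate baseline there samples at every change, so it may offer far more than one packet per slot, and the scheduler must choose among them blindly. For large $N$, almost all of the gain is recovered by moving that choice into the samplers.

## V. Case Study: Unbounded and Heterogeneous Errors

RMS controls how many nodes wait, but not which ones. When errors are unbounded or weights differ greatly, each node needs its own guarantee.

Let $M=1$ and $d=\lceil40\sqrt{N\ln N}\rceil$. If $d>N$, use round robin. Otherwise use the following content-blind rule.

> **Random-Timer Scheduling (RTS)**
>
> **New sample:** Start an independent timer $X\in\{d,\dots,20N\}$, with $\Pr\{X\ge x\}=d/x$ on this range.
>
> **Timer expiry:** The node joins a first-come-first-served queue. It does not join if it is already there, or if it has been served since that sample was generated.
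>
> **Transmission:** The node at the head of the queue delivers its newest sample and leaves.

The *delay* $Y_i$ of a sample generated in slot $t_i$ is defined so that $t_i+Y_i$ is the first slot, at or after $t_i$, in which its node is served.

> **Theorem 4 (Universal Delay Bound).** Let $M=1$, and let the samplers satisfy (2). Under RTS, every sample $i$ of every node $n$ has $Y_i\le21N$ and
> $$\mathbb E\big[Y_i\mid\text{the source and all samples of node }n\big]\le\tau_N,$$
> where $\tau_N=C\sqrt N\,(\ln N)^{3/2}$ and $C$ is an absolute constant.

*Proof.* See Appendix C. ∎

**Corollary 2 (Node-by-Node Separation).** Let the sources be independent and let $\pi$ be a unified policy, with estimates $\hat s^\pi_n$. Use the samplers of Lemma 1 with RTS. The following hold for every $n$ and $T$.

(a) If the error function $\delta_n$ is a metric, bounded or not, then
$$
\sum_{t=1}^T\mathbb E\,\delta_n(s_n(t),\hat s_n(t))\le\sum_{t=1}^T\mathbb E\,\delta_n(s_n(t),\hat s^\pi_n(t))+\tau_N\sum_{t=1}^T\mathbb E\,\delta_n(\hat s^\pi_n(t+1),\hat s^\pi_n(t)).
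$$

(b) Suppose $s_n$ is a square-integrable martingale in a Euclidean space, $\hat s_n(1)=s_n(0)$, and $\pi$ sends current statuses. Put $\sigma_n^2=\mathbb E|s_n(T)-s_n(0)|^2/T$ and $\|e\|_T^2=\frac1T\sum_{t=1}^T\mathbb E|e(t)|^2$. Then, for an absolute constant $C'$,
$$
\|s_n-\hat s_n\|_T\le\|s_n-\hat s_n^\pi\|_T+C'\sigma_n\sqrt{\tau_N\ln N}.
$$

*Proof.* See Appendix D. ∎

Part (b) applies to the random walks of [1] under squared error, with any weights. The added term is $\sigma_nN^{1/4}$ up to logarithmic factors. By comparison, a walk that is updated about once every $N$ slots has a root-mean-square error of order $\sigma_nN^{1/2}$.

## VI. Conclusions

For independent sources with bounded errors on a reliable single channel, unified sampling and scheduling gains $\Theta(N^{-1/2})$ in the worst case over separate schemes that sample within capacity. All knowledge of content can stay in the samplers, while the network runs one fixed rule. Dependence between sources can destroy this conclusion. Transmission errors, contention overhead and unknown source laws are not treated here. It remains open whether the logarithms in Theorem 4 can be removed.

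## Appendix A: Proofs of Theorem 1 and Proposition 1

Auxiliary notation is local to each appendix. Let $N\ge20$, $\lambda=4/N$ and $\ell=\lfloor N/4\rfloor\ge N/5$. Terms written $o(1)$ vanish as $T\to\infty$ for fixed $N$, uniformly over schemes.

A status value is *heavy* if $w=1$. It is *open* from its appearance until it is delivered or replaced. The delivery of an open value is *useful*. Since $V$ is continuous, a value almost surely cannot be sent before it appears.

Write the expected number of useful deliveries per slot as $1-\alpha$. Write the expected number of useful heavy deliveries per slot as $\frac12-\beta$. Heavy values appear at rate $\frac12$, so $\alpha\ge0$ and $\beta\ge-o(1)$.

After its delivery, a value remains current for $(1-\lambda)/\lambda$ slots on average. Also, $\mathbb Ew=9/16$. Hence

$$
\overline\Delta\ge\frac9{16}-\frac{1-\lambda}{8}\Big(\frac32-\alpha-\beta\Big). \tag{3}
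$$

Equality holds up to $o(1)$ if all deliveries are useful.

**A unified policy.** Deliver an open heavy value if there is one, and otherwise any open value.

In any $\ell$ consecutive slots, each node independently jumps with probability at least $1-e^{-4/5}>1/2$, while at most $N/4$ nodes are served. By Chebyshev's inequality, a slot $t\ge\ell$ is idle with probability $O(1/N)$.

The number of open heavy values is dominated by a unit-service queue with i.i.d. $\mathrm{Binomial}(N,\frac1{2N})$ arrivals. This queue has long-run mean $O(1)$. Each open heavy value is replaced with probability $\lambda$ per slot. Therefore $\alpha+\beta\le O(1/N)+o(1)$.

**Any separate scheme.** Call a node *ready* if its value is open and a sample of that value has been generated. Define the following quantities.

- $R(t)$ is the number of ready nodes at the end of slot $t$.
- $G(t)$ is the number of open heavy values at the end of slot $t$.
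- $U(t)\in\{0,1\}$ is the number of useful deliveries in slot $t$.
- $X(t)$ is the number of samples in slot $t$ that do not make a node newly ready, plus the number of ready nodes that jump in slot $t$.

Then

$$
R(t)-R(t-1)=\sum_nA_n(t)-X(t)-U(t). \tag{4}
$$

By (1) and (4), the time average of $\mathbb EX(t)$ is at most $\alpha$. Since $\mathbb EX(t)\ge\lambda\mathbb ER(t-1)$, the time average of $\mathbb ER(t)$ is at most $\alpha N/4+o(1)$.

Likewise, open heavy values are replaced at average rate at most $\beta+o(1)$. The time average of $\mathbb EG(t)$ is therefore at most $\beta N/4+o(1)$.

Let $K_n$ be the number of samples of node $n$ in the window $(t,t+\ell]$, and let $K=\sum_nK_n$. Write $\langle\cdot\rangle$ for the average over $0\le t\le T-\ell$. Summing (4) over the window gives
$$
|K-\ell|\le R(t)+R(t+\ell)+\sum_{u=t+1}^{t+\ell}\big(X(u)+1-U(u)\big),
$$
and so

$$
\langle\mathbb E|K-\ell|\rangle\le\alpha N+o(1). \tag{5}
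$$

For a lower bound, let $K_n'$ be independent copies of the $K_n$, and put $p_n=\Pr\{K_n\ge1\}$. Khintchine's inequality [14] states that $\mathbb E|\sum\varepsilon_nc_n|\ge(\frac12\sum c_n^2)^{1/2}$ for independent uniform signs $\varepsilon_n$.

The differences $K_n-K_n'$ are independent, symmetric and integer valued. Each is nonzero with probability at least $2p_n(1-p_n)$. Using $\sqrt j\ge j/\sqrt N$ for $0\le j\le N$, we get

$$
\mathbb E|K-\ell|\ge\frac12\mathbb E\Big|\sum_n(K_n-K_n')\Big|\ge\frac1{\sqrt{2N}}\sum_np_n(1-p_n). \tag{6}
$$

A node receives a heavy value in the window with probability $h\ge1-e^{-1/10}>0.09$. Let $m_n$ be the probability that this happens and $K_n=0$. Then $p_n\ge h-m_n$, and hence
$$p_n(1-p_n)\ge h(1-p_n)-m_n.$$

In the event counted by $m_n$, the heavy value is either replaced while open or still open at the end of the window. Thus $\langle\sum_nm_n\rangle\le\beta N/2+o(1)$. By (1), we also have $\langle\sum_np_n\rangle\le N/4+o(1)$.

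Combining these bounds with (5) and (6) gives
$$
\alpha\ge\frac{3h/4-\beta/2}{\sqrt{2N}}-o(1),\qquad\text{so}\qquad\alpha+\beta\ge\frac{0.04}{\sqrt N}-o(1).
$$
By (3), the gap is at least $\frac{1-\lambda}8\big(0.04/\sqrt N-O(1/N)\big)-o(1)$. This proves Theorem 1. ∎

**Proof of Proposition 1.** Let every node jump with probability $\lambda=8/N$. Half of the nodes have the permanent weight $\xi\in\{0,1\}$, a common fair bit. The other half have the permanent weight $1/2$.

As in (3), the error is at least a fixed constant minus $\frac{1-\lambda}8$ times the weight usefully delivered per slot. Equality holds up to $o(1)$ when all deliveries are useful.

A unified policy serves the first half if $\xi=1$, and the second half otherwise. By the idleness bound above, applied to $N/2$ nodes, it delivers weight $3/4-O(1/N)-o(1)$ per slot.

In a separate scheme, the second half samples at some total rate $r$ that does not depend on $\xi$. By (1), the first half samples at rate at most $2(1-r)$ given $\xi=1$. The weight delivered per slot is at most
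$$
\frac12\Big(\frac12+\frac12\min\{1,2-2r\}\Big)+\frac12\cdot\frac r2\le\frac58.
$$
The difference $3/4-5/8=1/8$ gives the claim. ∎

## Appendix B: Proof of Theorem 2

For $M>1$, the virtual arrival processes are independent and have total mean at most one per virtual slot. At the end of a real slot, every pending node is also pending in the virtual system. It therefore suffices to take $M=1$. Since $B(t)\le N$, we may also assume $\sqrt N\ge13$.

Fix a frame and number its slots $1,\dots,L$. Let $Z$ and $Z'$ be the numbers of pending nodes at its start and its end. Let $J_n(t)$ count the samples of node $n$ in slots $1,\dots,t$. We never condition on earlier frames, so the nodes' samples and priorities remain independent across nodes.

**Step 1: A virtual queue.** Fix $\gamma\in(0,1)$, and put $y=1-\gamma$ and $z=1/y$.

Call a node *demoted* once $P_n<1-y^2$. Call a sample *admitted* if its node is not demoted immediately after that sample. Given the arrivals, the $j$-th sample of a node is admitted with probability $y^{2j}$.

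Let $a_n(t)$ indicate an admitted sample, and put $a(t)=\sum_na_n(t)$ and $S_\gamma=\sum_{t\le L}a(t)$. Let $D_\gamma$ be the number of nodes demoted during the frame. Define
$$
Q_\gamma(0)=0,\qquad Q_\gamma(t)=\big(Q_\gamma(t-1)+a(t)-1\big)^+.
$$

Let $R(t)$ count the pending nodes that are overdue or not demoted. A node enters this set only through an admitted sample. RMS serves a member whenever the set is nonempty. Hence $R(0)=Z$ and $R(t)\le(R(t-1)+a(t)-1)^+$.

Unrolling this recursion gives, on every sample path and for all $\gamma$ simultaneously,

$$
B(t)\le Z+Q_\gamma(t)+D_\gamma, \tag{7}
$$

$$
Z'\le D_\gamma+\max\{Q_\gamma(L),\,Z+S_\gamma-L\}. \tag{8}
$$

**Step 2: The virtual queue is short.** We claim that

$$
\mathbb EQ_\gamma(t)\le1.2/\gamma. \tag{9}
$$

Drop the subscript $\gamma$, and set
$$\phi(t)=\mathbb Ez^{Q(t)},\qquad\psi(t)=\phi(t)-\gamma\,\mathbb EQ(t).$$
Fix $t$. Put $b_n=\mathbb E[A_n(t)y^{J_n(t)}]$ and $\sigma=1-\sum_nb_n$. By (2), $\sigma\in[0,1]$.

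For a set $I$ of nodes, let $Q^I$ be the same queue fed only by nodes outside $I$. Removing one arrival lowers the queue by at most one and never raises it. Thus
$$
Q^I(t-1)\le Q(t-1)\le Q^I(t-1)+\sum_{n\in I}J_n(t-1).
$$
Independence across nodes now gives
$$
\mathbb E\Big[z^{Q(t-1)}\prod_{n\in I}a_n(t)\Big]\le\phi(t-1)\prod_{n\in I}\mathbb E\big[A_n(t)z^{J_n(t)-1}y^{2J_n(t)}\big]=\phi(t-1)\prod_{n\in I}yb_n.
$$

Let $Y=Q(t-1)+a(t)$. Expand $z^{a(t)}=\prod_n(1+(z-1)a_n(t))$ over subsets $I$, and use $(z-1)y=\gamma$. This yields
$$
y\,\mathbb Ez^Y\le y\,\phi(t-1)\prod_n(1+\gamma b_n)\le ye^{\gamma(1-\sigma)}\phi(t-1)\le(1-\gamma\sigma)\phi(t-1).
$$
The last step uses convexity in $\sigma$ and $ye^\gamma\le1$.

Since $y^{2j}\ge2y^j-1$, condition (2) also gives $\mathbb Ea(t)\ge1-2\sigma$.

Checking the cases $Y=0$ and $Y\ge1$ separately shows that
$$
z^{Q(t)}-\gamma Q(t)=yz^Y-\gamma(Y-1).
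$$
Take expectations and use $\phi\ge\psi$:
$$
\psi(t)\le\psi(t-1)+\gamma\sigma\big(2-\phi(t-1)\big)\le(1-\gamma\sigma)\psi(t-1)+2\gamma\sigma.
$$
As $\psi(0)=1$, it follows that $\psi(t)\le2$ for all $t$.

Because $z\ge e^\gamma$, Jensen's inequality shows that $u=\gamma\mathbb EQ(t)$ satisfies $e^u-u\le2$. Hence $u\le1.2$, which is (9).

**Step 3: Demotion frees more slots than it defers.** Let $\gamma\le1/52$, and let $\kappa_n$ be the number of admitted samples of node $n$. Then
$$
\mathbb E[z^{\kappa_n}\mid J_n(L)=k]=1+\sum_{j=1}^k(z^j-z^{j-1})y^{2j}=1+\gamma g(k),
$$
where $g(k)=\sum_{j=1}^ky^j=y(1-y^k)/\gamma$.

The last expression is increasing and concave in real $k$, and $\sum_n\mathbb EJ_n(L)\le13N$. Independence and Jensen's inequality give
$$\mathbb Ee^{\gamma S_\gamma}\le e^{\gamma Ng(13)}.$$

For $j\le13$ we have $1-y^j\ge\frac78\gamma j$. Hence $Ng(13)\le L-6\gamma L$. Using $u^+\le e^{\gamma u}/(e\gamma)$, we obtain

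$$
\mathbb E(S_\gamma-L+6\gamma L)^+\le\frac1{e\gamma}. \tag{10}
$$

The variable $D_\gamma$ is a sum of independent indicators. Its mean, and hence its variance, is at most $(1-y^2)L\le2\gamma L$. Using $(u-c)^+\le u^2/(4c)$ with $u=D_\gamma-\mathbb ED_\gamma$ and $c=\gamma L$, we get

$$
\mathbb E(D_\gamma-3\gamma L)^+\le\frac12. \tag{11}
$$

**Step 4: Contraction across frames.** Let $\gamma_0=1/(4\sqrt N)\le1/52$, and let
$$\Gamma=\{2^i\gamma_0:\ i\ge0,\ 2^i\gamma_0\le1/52\}.$$
Let $W$ be the sum, over $\gamma\in\Gamma$, of the two positive parts in (10) and (11). Since $|\Gamma|\le1/(26\gamma_0)$, we have $\mathbb EW\le0.8/\gamma_0$.

A larger $\gamma$ admits fewer samples, so $Q_\gamma\le Q_{\gamma_0}$ on $\Gamma$. By (8), for every $\gamma\in\Gamma$,
$$
Z'\le W+\max\{3\gamma L+Q_{\gamma_0}(L),\ Z-3\gamma L\}.
$$
This holds pathwise, so $\gamma$ may depend on $Z$.

Choose the smallest $\gamma=2^i\gamma_0$ with $3\gamma L\ge Z/3$. Then $3\gamma L\le\max\{3\gamma_0L,2Z/3\}$. Since $Z\le N$, this gives $\gamma\le\max\{\gamma_0,2/117\}$, so $\gamma\in\Gamma$. Therefore
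$$
Z'\le\tfrac23Z+3\gamma_0L+Q_{\gamma_0}(L)+W.
$$

The first frame has $Z=0$. By (9) and induction, every frame has $\mathbb EZ\le9\gamma_0L+6/\gamma_0$. Finally, (7) gives
$$
\mathbb EB(t)\le11\gamma_0L+\frac{7.2}{\gamma_0}=(35.75+28.8)\sqrt N\le65\sqrt N.\qquad∎
$$

## Appendix C: Proof of Theorem 4

The round-robin case is immediate, so assume $d\le N$. Put
$$L=20N,\qquad\rho=L/d\ge20,\qquad\theta=\frac1{16\rho},\qquad\mu=d(1+\ln\rho)\ge\mathbb EX.$$

Let $Q(t)\le N$ be the queue length at the end of slot $t$. A sample with timer $X_i$ satisfies

$$
Y_i\le X_i+Q(t_i+X_i). \tag{12}
$$

In particular, $Y_i\le21N$.

Condition on the source, samples and timers of node $n$. The other nodes keep their laws and remain independent. We show that, for each $t$,

$$
\Pr\{Q(t)>d+1+2\mu\}=O(N^{-2}). \tag{13}
$$

After averaging over the timers of node $n$, (12) and (13) bound the mean delay by $3\mu+d+O(1)$. This proves the theorem.

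**Step 1: Counting the joins.** Associate with sample $i$ the interval $[t_i,t_i+X_i]$. For a window $I=(a,b]$, let $\kappa_m(I)$ be the largest number of pairwise disjoint intervals of node $m$ that start in $I$. Put $\kappa(I)=\sum_m\kappa_m(I)$. This quantity is subadditive over adjacent windows.

A sample that makes a node join the queue was generated after the node's previous service. The intervals that trigger its successive joins are therefore disjoint. Among the node's joins in $I$, only the first can be triggered by a sample from before $I$.

The number of joins in $I$ is thus at most $\kappa(I)+H(a)$. Here $H(a)\le N$ counts the nodes with a timer running at the end of slot $a$.

Apart from node $n$, $H(a)$ is a sum of independent indicators. By (2), their total mean is at most $\sum_{j\ge0}\Pr\{X>j\}\le\mu$. The Chernoff bound gives

$$
\Pr\{H(a)>1+2\mu\}\le e^{-\mu/3}\le N^{-4}. \tag{14}
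$$

**Step 2: One node in a window with $|I|\le L$.** Suppose node $m\ne n$ has $k$ samples in $I$, and condition on their times. Let $j=(k-1)^+$, and let $g_1,\dots,g_j$ be the gaps between them.

Two consecutive intervals overlap if $X_i\ge g_i$. This has probability at least $d/(d+g_i)$. Among disjoint pairs of consecutive samples, each overlapping pair excludes at least one interval. Averaging over the odd and the even pairs gives
$$k-\kappa_m\ge\frac12\sum_{i=1}^j\mathbf 1\{X_i\ge g_i\}.$$

Since $\sum_ig_i\le L$, convexity yields
$$
\mathbb E\kappa_m\le k-f(k),\qquad f(k)=\frac{j^2}{2(j+\rho)}.
$$

Every timer is at least $d$, so $\kappa_m\le\min\{k,1+\rho\}$. Hence $\theta\kappa_m\le1/8$ and
$$
\kappa_m(\kappa_m-1)\le2\min\{j,\rho\}^2\le8\rho f(k).
$$

Now use $e^u\le1+u+u^2$ for $0\le u\le1$. This gives
$$
\mathbb Ee^{\theta\kappa_m}\le1+\theta F(k),\qquad F(k)=(1+\theta)k-\tfrac12f(k).
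$$
The function $F$ is increasing and concave on $[0,\infty)$, and $F(0)=0$.

**Step 3: All nodes.** Let $\bar k_m$ be the mean number of samples of node $m$ in $I$. By (2), $\sum_{m\ne n}\bar k_m\le|I|$. Node $n$ contributes a factor of at most $e^{1/8}<2$. Independence and Jensen's inequality give
$$
\mathbb Ee^{\theta\kappa(I)}\le2\exp\Big(\theta\sum_{m\ne n}F(\bar k_m)\Big).
$$

The sum in the exponent is at most $|I|+\theta L=|I|+d/16$. By concavity, it is also at most
$$
NF(20)\le L+\frac d{16}-\frac{361}{160}d\le L-2d.
$$

Since $\theta d=d^2/(320N)\ge5\ln N$, Markov's inequality gives

$$
\Pr\{\kappa(I)\ge|I|+d\}\le2N^{-4},\qquad\Pr\{\kappa(I)\ge L-d\}\le2N^{-4}. \tag{15}
$$

**Step 4: The queue.** Let $t_0=\max\{0,\,t-L\lceil2N/d\rceil\}$. For each $a\in[t_0,t]$, split $(a,t]$ from the right into blocks of length $L$ and one shorter remainder.

By (14), (15) and a union bound over $O(N^2)$ events, the following hold except with probability $O(N^{-2})$.

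- Every full block has $\kappa<L-d$.
- Every remainder $I$ has $\kappa(I)<|I|+d$.
- Every $a\in[t_0,t]$ has $H(a)\le1+2\mu$.

On this event, the number of joins in $(a,t]$ exceeds $t-a$ by at most $d+1+2\mu$, for every such $a$.

Unrolling the queue recursion expresses $Q(t)$ as the maximum of these excesses and one further term, namely $Q(t_0)$ plus the excess over $(t_0,t]$. If $t_0=0$, then $Q(t_0)=0$. Otherwise that term is at most $2N-d\lceil2N/d\rceil\le0$. This proves (13). ∎

## Appendix D: Proof of Corollary 2

Drop the node index. By Lemma 1, $(s,x)$ has the law of $(s,\hat s^\pi)$.

Sample $i$ is *outstanding* at time $t$ if $t_i<t\le t_i+Y_i$. The outstanding samples are always the most recent ones. If there are none, then $\hat s(t)=x(t)$. Otherwise $\hat s(t)$ is the value that $x$ held just before the oldest of them.

(a) By the triangle inequality, $\delta(x(t),\hat s(t))$ is at most the sum of $\delta(x(t_i+1),x(t_i))$ over outstanding samples. Sample $i$ appears in this sum for $Y_i$ values of $t$. Sum over $t$, condition on the node's source and samples, and apply Theorem 4. One more use of the triangle inequality gives the claim.

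(b) Put $t_0=0$ and $j_i=s(t_i)-s(t_{i-1})$. If $i$ is the oldest outstanding sample at time $t$, then

$$
|x(t)-\hat s(t)|^2\le2|j_i|^2+2\max_{t_i\le v\le t}|s(v)-s(t_i)|^2. \tag{16}
$$

Optional stopping gives $\mathbb E\sum_{t_i\le T}|j_i|^2\le T\sigma^2$. As in (a), the first term of (16) therefore contributes at most $2\tau_NT\sigma^2$ when summed over $t\le T$.

For the second term, let $u$ be the power of two with $u\le t-t_i<2u$. The last sample generated at or before $t-u$ is then outstanding, so its delay is at least $u$. Given the node's source and samples, this has probability at most $\tau_N/u$.

By Doob's inequality, the mean squared diameter of the path on $[(t-2u)^+,t]$ is at most $16\,\mathbb E|s(t)-s((t-2u)^+)|^2$. By orthogonality of increments, these bounds sum over $t\le T$ to at most $32uT\sigma^2$.

Each $u$ thus contributes at most $64\tau_NT\sigma^2$. Since $Y_i\le21N$, only $O(\ln N)$ values of $u$ occur. Hence $\|x-\hat s\|_T^2=O(\sigma^2\tau_N\ln N)$, and Minkowski's inequality completes the proof. ∎
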